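# Conditional Score Matching in Random Frames Is Not Blind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional score matching fits a density one factor of the chain rule at a time. In fixed coordinates it can be blind to the weights of separated components, even when all orderings of the variables are used. We show that averaging over rotations removes this blindness. In every dimension $d\ge2$, densities whose conditional scores in a random frame are close in mean are close in total variation. The bound is linear in $d$ and polynomial in the Fisher information and a tail radius. It requires no isoperimetry, no connectedness and no noise added to the data. Its Hölder exponent approaches $1/2$ as the score becomes more integrable, and $1/2$ cannot be exceeded. We also give an ancestral sampler that normalizes approximate scores by linear programming. Combined with the kernel conditional exponential family, it is consistent for every density with finite Fisher information and finite sixth moment.

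## 1 Introduction

Score matching (Hyvärinen, 2005) fits a density through its logarithmic derivative, and so avoids the normalizing constant. Arbel and Gretton (2018) extend the kernel estimator of Sriperumbudur et al. (2017) to conditional densities. They estimate a joint density by fitting a kernel conditional exponential family (KCEF) to each factor of the chain rule.

They point out two limitations of their objective. Its value depends on the chosen factorization. It can also vanish at a wrong model when the support is disconnected (their Appendix D). We ask whether the first limitation cures the second: *if different factorizations see different things, do they together see everything?*

Reordering the variables is not enough, but rotating them is. For two separated bumps this is plausible, since their projections overlap in some directions. In general there may be arbitrarily many components, interlaced or nested. Every projection may have gaps, and a projection reveals only averages along hyperplanes. Our bounds assume nothing about this geometry.

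The blindness of score matching is well documented (Wenliang and Kanagawa, 2020). Koehler et al. (2023) tie the efficiency of the method to isoperimetric constants, which are exponentially large already for two distant Gaussians. Zhang et al. (2022) observe that an invertible change of variables cannot repair the joint score, and instead mix the data with a background density. Meng et al. (2020) train neural models with the sum of conditional scores in a fixed order, and prove identification for fully supported densities.

The standard remedy is to learn the scores of noisy versions of the data (Song and Ermon, 2019). This gives polynomial guarantees without isoperimetry (Chen et al., 2023), and its effect on Gaussian mixtures is quantified by Qin and Risteski (2024) and Dennehy et al. (2026). Without noise, Koehler et al. (2024) handle mixtures of components that each satisfy a Poincaré inequality. They start Langevin dynamics at data points, which supply the missing weights. We know of no earlier bound that recovers a general multimodal density from approximate scores of the uncorrupted data alone. Our dependence on the score error is weaker than the linear dependence available with noise.

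Random directions also appear in sliced score matching (Song et al., 2019). That method projects the joint score, so its population objective is the usual one and remains blind. Quantitative Cramér–Wold theorems (Bobkov and Götze, 2024) assume that projected distributions are close. Deducing this closeness from the scores is the main step here.

Section 2 introduces the rotated factorizations and states the stability inequality (Theorem 1). Section 3 gives the sampler (Theorem 2) and applies it to the KCEF estimator (Theorem 3). Section 4 treats examples, including the failure case of Arbel and Gretton. Proofs and lower bounds are in the appendices. Throughout, $C$ and $c$ are positive universal constants unless stated otherwise.

## 2 Conditional Scores in Random Frames

### 2.1 Rotated factorizations

Let $d\ge2$, and let $X$ have a density $p\in W^{1,1}(\mathbb R^d)$, which may vanish. A *frame* is an orthogonal matrix $U$ with columns $u_1,\dots,u_d$. Put $Y=U^\top X$, and let $p^U_k(\cdot\mid y)$ be the density of $Y_k$ given $Y_{<k}=y$. The conditional scores are
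$$s_k(U,y,t)=\partial_t\log p_k^U(t\mid y),$$
set to zero where the density vanishes.

A *score model* is any family $\hat s=(\hat s_k)$ of real Borel functions of the same arguments. It need not come from a joint density, and its values in different frames need not be compatible.

Let $U$ be Haar distributed and independent of $X$. Evaluating all scores at $(U,Y_{<k},Y_k)$, set
$$J_k=\tfrac12\mathbb E(\hat s_k-s_k)^2 .$$
This is the expected conditional score of Arbel and Gretton, with conditioning variable $(U,Y_{<k})$. We need only the mean absolute error of the first $d-1$ factors:
$$\varepsilon(p,\hat s)=\frac1{d-1}\sum_{k<d}\mathbb E|\hat s_k-s_k|\ \le\ \Big(\frac2{d-1}\sum_{k<d}J_k\Big)^{1/2}. \tag{1}$$

### 2.2 Stability without isoperimetry

Regularity and tails are measured in a random plane. With $P=(u_1,u_2)^\top$, define
$$\Lambda_m(p)=\big(\mathbb E|P\nabla\log p(X)|^m\big)^{1/m},\qquad \tau_L(p)=\mathbb P(|PX|>L).$$
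Thus $\Lambda_2^2$ is $2/d$ times the Fisher information. Given $m\ge2$, $L>0$, $K\ge1$ and $0<\delta\le1$, our assumptions are:

- **(A)** (Regularity) $L\,\Lambda_m(p)\le K$.
- **(B)** (Accuracy and tails) $L\,\varepsilon(p,\hat s)+\tau_L(p)\le\delta$.

**Theorem 1.** *If $p$ and $q$ both satisfy (A) and (B) with the same score model, then*
$$\mathrm{TV}(p,q)\le C\,d\,K^{3/2}\,\delta^{\frac12-\frac1{2m}}\sqrt{\log(e/\delta)} .$$

One may take $\hat s$ to be the conditional scores of $q$. By (1), the theorem then bounds total variation by the conditional score divergence averaged over frames.

Appendix D shows that two features of the statement are necessary. No finite set of frames identifies all smooth densities, so averaging over the $d!$ orderings, in the manner of Uria et al. (2016), is not enough. Moreover, for no $m$ can the exponent of $\delta$ exceed $1/2$, whatever power of $K$ is allowed.

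The proof reduces to the plane by rotating two consecutive columns of $U$. In the plane, draw a point from $(p+q)/2$, and let an observer at each angle report the posterior probability that it came from $p$, given its projection. Matching scores make each report nearly locally constant, except across gaps. Observers at neighboring angles can therefore nearly predict each other's reports, and this forces them nearly to agree. Hence the report about a given point changes little over a half turn. Any two points have the same projection at some angle, so the reports are nearly the same for all points. The projected densities are then close, and Fourier inversion concludes.

The agreement step is a quantitative form of Aumann's (1976) theorem. Its use parallels Kruzhkov's (1970) passage from regularity in space to regularity in time. The inversion step is classical tomography (Natterer, 1986).

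## 3 Normalization and Consistency

Normalizing each fitted conditional separately uses no information from other frames. We instead normalize many directions together.

**A planar linear program.** Fix $N\ge2$ and put $\ell=\pi L/N$. For $0\le j<N$, let $v_j$ be the unit vector at angle $j\pi/N$, and suppose that an estimated score $\hat s^{\,j}$ of the projection on $v_j$ is given. Define bins $B_i=[i\ell,(i+1)\ell)$ and windows $W_i=B_i\cup B_{i+1}$. Let $\mathcal I$ index the windows that meet $[-L,L]$.

For $i\in\mathcal I$, call $(j,i)$ *flat* if $\int_{W_i}|\hat s^{\,j}|\le1$, and *steep* otherwise. On a flat window the score predicts the ratio of the two bin masses:
$$c_{ji}=\frac{\int_{B_{i+1}}u}{\int_{B_i}u}\in[e^{-1},e],\qquad u(t)=\exp\int_{i\ell}^t\hat s^{\,j}.$$
For a probability measure $\nu$ on $\mathbb R^2$, write $\nu_{ji}=\nu\{z:\langle v_j,z\rangle\in B_i\}$ and
$$\Psi(\nu)=N\sum_{\text{flat}}|\nu_{j,i+1}-c_{ji}\nu_{ji}|+\sum_{\text{steep}}(\nu_{ji}+\nu_{j,i+1})+N\nu\{|z|>L\}. \tag{2}$$

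This depends only on the masses of the $O(N^4)$ cells cut out by $O(N^2)$ lines and one circle. Minimizing it is therefore a linear program. We take the lexicographically first minimizer, which is measurable in the coefficients, and place the mass of each cell at a fixed point of that cell. The one-dimensional integrals defining the program are treated as exact.

**The sampler.** Let $U^{k,\theta}$ be $U$ with columns $k$ and $k+1$ rotated in their plane, so that column $k$ becomes $u_k\cos\theta+u_{k+1}\sin\theta$. Let $G_\sigma$ be the centered planar Gaussian density with variance $\sigma^2$ per coordinate. Draw a Haar frame $U$. For $k=1,\dots,d-1$:

1. Minimize (2) with $\hat s^{\,j}=\hat s_k(U^{k,j\pi/N},\hat Y_{<k},\cdot)$, obtaining $\nu$.
2. Draw a point from $\nu*G_\sigma$ and let $\hat Y_k$ be its first coordinate. If $k=d-1$, let $\hat Y_d$ be its second coordinate.

Output $U\hat Y$, and call its density $\hat p$.

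**Theorem 2.** *Let $p$ satisfy (A) and (B) with $m=2$. For $N=\lceil2K/\sqrt\delta\rceil$ and $\sigma=LK^{-1/4}\delta^{1/8}$,*
$$\mathrm{TV}(p,\hat p)\le C\,d\,(K^6\delta)^{1/8}.$$

Accuracy $\zeta$ thus follows from (B) with $\delta=c(\zeta/d)^8K^{-6}$, using $d-1$ linear programs of size polynomial in $d$, $K$ and $1/\zeta$. We do not claim that these exponents are optimal or practical.

**The kernel estimator.** Given independent samples $X_1,\dots,X_n$ from $p$, draw independent Haar frames $U_b$ and put $Y_b=U_b^\top X_b$. For each $k<d$, fit a KCEF to the response $Y_{b,k}$ with conditioning variable $(U_b,Y_{b,<k})\in\mathbb R^{d^2+k-1}$. Use Gaussian kernels with fixed bandwidths, a Gaussian base density $q_0$, and ridge parameter $\lambda=n^{-1/2}$.

This is the estimator of Arbel and Gretton (2018, Theorem 1), obtained from one linear system of size $n$. Its natural parameter $\hat T_k$ lies in the Gaussian RKHS $\mathcal H$ of the product space, and $\hat s_k=\partial_t(\log q_0+\hat T_k)$. Write $J_k(T)$ for the error of the score $\partial_t(\log q_0+T)$, and put
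$$\mathcal A_k(\lambda)=\inf_{T\in\mathcal H}\Big\{J_k(T)+\frac\lambda2\|T\|^2\Big\}.$$

**Theorem 3.** *Let $p$ have finite Fisher information and $\mathbb E|X|^6<\infty$. Then*
$$J_k(\hat T_k)\le\mathcal A_k(n^{-1/2})+O_p(n^{-1/2}),\qquad \lim_{\lambda\to0}\mathcal A_k(\lambda)=0.$$
*For every $\zeta>0$ and every sufficiently large fixed $L$, the sampler with $K=L\Lambda_2(p)$ and $\delta=\tau_L(p)+L^{-7}$ satisfies $\mathbb P(\mathrm{TV}(p,\hat p)>\zeta)\to0$ as $n\to\infty$.*

Letting $L$ grow slowly enough gives convergence in probability. The density need not belong to the KCEF, and its support may have infinitely many components.

## 4 Examples

**The failure case of Arbel and Gretton.** Let $w,p_A,p_B$ be compactly supported densities on $\mathbb R$ with finite Fisher information. Suppose that $w$ vanishes near $0$ and that $p_A,p_B$ have disjoint supports. Consider
$$p(x,y)=w(x)\big(p_A(y)1_{x>0}+p_B(y)1_{x\le0}\big),\qquad q(x,y)=w(x)\,\frac{p_A(y)+p_B(y)}2 .$$
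In the order $(x,y)$, their conditional scores agree $p$-almost everywhere, although $\mathrm{TV}(p,q)=1/2$. Let the disc of radius $L$ contain both supports, and let both densities satisfy (A) with $m=2$. Since $\delta^{1/4}\sqrt{\log(e/\delta)}\le C\delta^{3/14}$, Theorem 1 shows that the scores $\hat s$ of $q$ have $L\,\varepsilon(p,\hat s)\ge cK^{-7}$. The averaged objective detects the dependence.

**Gaussian mixtures.** Let $p$ and $q$ be arbitrary mixtures of Gaussians with identity covariance and means in the centered ball of radius $R\ge1$. Their joint Fisher divergence can be exponentially small in $R^2$ while their total variation distance stays constant. In contrast, if both have error at most $\varepsilon\le e^{-2}$ for a common score model, then
$$\mathrm{TV}(p,q)\le C\,d\,R^2\sqrt\varepsilon\,\log^{9/4}(1/\varepsilon).$$

To see this, take $m=\log(1/\varepsilon)$ and $L=R+\sqrt{2m}$, so that $\tau_L\le\varepsilon$. If $Z$ is the Gaussian part of $X$, the score is $-\mathbb E[Z\mid X]$. Hence $\Lambda_m^m\le2^{m/2}\Gamma(1+m/2)\le m^{m/2}$. Apply Theorem 1 with $K=L\sqrt m$ and $\delta=2L\varepsilon$, noting that $\delta^{-1/(2m)}\le\sqrt e$. If $\delta>1$, the claim is trivial.

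**Conditional densities.** Theorems 1 and 2 also hold for densities $p(y\mid x)$ with $y\in\mathbb R^d$, $d\ge2$, when $\Lambda_m^m$, $\tau_L$, $\varepsilon$ and total variation are averaged over a common law of $x$. Indeed, the proofs use the assumptions only through the expectations (4) below. No regularity in $x$ is needed.

# Appendices

## A Preliminaries

### A.1 Notation

For a density $h\in W^{1,1}$, put $I_m(h)=\int_{h>0}|\nabla h|^mh^{1-m}$. Recall that $\nabla h=0$ almost everywhere on $\{h=0\}$. The functional $I_m$ is convex, and $\|\nabla h\|_1\le I_2^{1/2}\le I_m^{1/m}$. The score of a marginal is the conditional expectation of the corresponding components of the score, so marginalization does not increase $I_m$.

Let $v_\theta=(\cos\theta,\sin\theta)$. For $h\in W^{1,1}(\mathbb R^2)$, the projection $h_\theta(t)=\int h(tv_\theta+t'v_\theta^\perp)\,dt'$ belongs to $W^{1,1}(\mathbb R)$, and we use its absolutely continuous version. With $\mathcal F$ the Fourier transform,
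$$\mathcal Fh(tv_\theta)=\mathcal Fh_\theta(t),\qquad \|h-h*G_\sigma\|_1\le\sqrt2\,\sigma\|\nabla h\|_1 . \tag{3}$$
A bar denotes the average over $\theta\in[0,\pi)$.

Theorems 1 and 2 are invariant under rescaling, so we take $L=1$ in A.2, B.1, B.2 and C. For a planar measure we write $\tau(\mu)=\mu\{|z|>1\}$.

### A.2 Reduction to the plane

For $k<d$, let $\mu=\mu_{U,k,y}$ be the density of $(Y_k,Y_{k+1})$ given $Y_{<k}=y$ under $p$. By Fubini's theorem it lies in $W^{1,1}(\mathbb R^2)$ almost surely. Put
$$\hat s_\theta=\hat s_k(U^{k,\theta},y,\cdot),\qquad D_\theta(\mu)=\int|\mu_\theta'-\hat s_\theta\mu_\theta|.$$
Let $\mathbf E$ average over $k$ uniform in $\{1,\dots,d-1\}$, over Haar $U$, and over $y=Y_{<k}$ under $p$. Assumptions (A) and (B) give
$$\mathbf E\,I_m(\mu)\le K^m,\qquad \mathbf E\,[D_\theta(\mu)+\tau(\mu)]\le\delta\quad\text{for every }\theta . \tag{4}$$

Indeed, $(u_k,u_{k+1})$ has the law of $(u_1,u_2)$, so $\mathbf E\tau(\mu)=\tau_1(p)$. The score of $\mu$ is a conditional expectation of $(u_k,u_{k+1})^\top\nabla\log p(X)$, so Jensen's inequality gives the first bound. Finally, $\mu_\theta$ is the $k$th conditional density in the frame $U^{k,\theta}$, which is again Haar distributed and has the same $Y_{<k}$. Hence $\mathbf ED_\theta(\mu)=\varepsilon(p,\hat s)$.

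We also need a chain rule. Fix $U$, and consider a second law $q$ described by planar densities $\nu_{U,k,y}$ as follows. Given $Y_{<k}=y$, the variable $Y_k$ follows the first marginal of $\nu_{U,k,y}$ when $k\le d-2$, and the last pair follows $\nu_{U,d-1,y}$. Write $p^U_{<k},q^U_{<k}$ for the densities of $Y_{<k}$. Then
$$\mathrm{TV}(p,q)\le\sum_{k<d}\int\min\big(p^U_{<k}(y),q^U_{<k}(y)\big)\,\mathrm{TV}(\mu_{U,k,y},\nu_{U,k,y})\,dy, \tag{5}$$
with no integral for $k=1$.

To prove this, consider two joint densities $a(y)\alpha(z\mid y)$ and $b(y)\beta(z\mid y)$. Since $\mathrm{TV}=1-\int\min$ and $\min(a\alpha,b\beta)\ge\min(a,b)\min(\alpha,\beta)$, their distance is at most $\mathrm{TV}(a,b)+\int\min(a,b)\,\mathrm{TV}(\alpha,\beta)$. Iterate, using that marginalization does not increase total variation.

## B Theorems

### B.1 Stability

Write $\Phi(K,\delta)=K^{3/2}\delta^{\frac12-\frac1{2m}}\sqrt{\log(e/\delta)}$.

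**Theorem 4 (Planar stability).** *Let $\mu,\nu\in W^{1,1}(\mathbb R^2)$ be densities, and let $K\ge1$ and $0<\delta\le1$. Suppose that, for a common family $\hat s_\theta$,*
$$I_m(\mu)+I_m(\nu)\le K^m,\qquad \bar D(\mu)+\bar D(\nu)+\tau(\mu)+\tau(\nu)\le\delta .$$
*Then $\mathrm{TV}(\mu,\nu)\le C\Phi(K,\delta)$.*

*Proof.* Put $r=(\mu+\nu)/2$, $g=(\mu-\nu)/2$ and $F_\theta=g_\theta/r_\theta\in[-1,1]$, with $F_\theta=0$ where $r_\theta=0$. Note that $I_m(r_\theta)\le K^m$. Define the $\pi$-periodic functions
$$b(\theta)=\int r_\theta|F_\theta'|,\qquad V(\theta)=\int r_\theta F_\theta^2 .$$
Since $(1-F_\theta)\mu_\theta=(1+F_\theta)\nu_\theta$, on $\{r_\theta>0\}$ we have
$$2r_\theta F_\theta'=(1-F_\theta)(\mu_\theta'-\hat s_\theta\mu_\theta)-(1+F_\theta)(\nu_\theta'-\hat s_\theta\nu_\theta).$$
Thus $\bar b\le\delta$. The same identity with $0$ in place of $\hat s_\theta$ gives $b(\theta)\le2K$.

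*1. The projections are close.* Apply Lemma 2 with $Q$ the identity and with the functions $w_j$ supplied by Lemma 3. Averaging over the initial angle gives
$$\bar V\le51N\big[4(2\pi K/N)^m+4\pi\delta\big]+100N\delta .$$
The choice $N=\lceil2\pi K\delta^{-1/m}\rceil$ yields
$$\bar V\le CK\delta^{1-1/m}. \tag{6}$$

*2. Inversion.* By Cauchy–Schwarz, $\|g_\theta\|_1^2\le V(\theta)$. From $g_\theta'=r_\theta F_\theta'+F_\theta r_\theta'$ we also get $\|g_\theta'\|_1\le b(\theta)+K\sqrt{V(\theta)}$. Therefore
$$\overline{\|g_\theta'\|_1^2}\le4K\delta+2K^2\bar V\le CK^3\delta^{1-1/m}.$$
Plancherel's formula in polar coordinates and (3) give
$$\|g*G_\delta\|_2^2=\frac1{4\pi^2}\int_0^\pi\!\!\int_{\mathbb R}|\mathcal Fg_\theta(t)|^2e^{-\delta^2t^2}|t|\,dt\,d\theta .$$
Bound $|\mathcal Fg_\theta(t)|$ by $\|g_\theta\|_1$ for $|t|\le1$, and by $\|g_\theta'\|_1/|t|$ otherwise. This gives $\|g*G_\delta\|_2\le C\Phi(K,\delta)$. Splitting the plane at the unit circle,
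$$\mathrm{TV}(\mu,\nu)=\|g\|_1\le\tau(r)+\|g-g*G_\delta\|_1+\sqrt\pi\,\|g*G_\delta\|_2 .$$
The first two terms are at most $\delta$ and $\sqrt2K\delta$. ∎

*Proof of Theorem 1.* Let $\mu,\nu$ be the planar conditional densities of $p,q$ at $(U,k,y)$, and put
$$\kappa=1+\frac{I_m(\mu)+I_m(\nu)}{K^m}+\frac{\bar D(\mu)+\bar D(\nu)+\tau(\mu)+\tau(\nu)}\delta .$$
If $\kappa\delta\le1$, Theorem 4 with parameters $(\kappa^{1/m}K,\kappa\delta)$ gives
$$\mathrm{TV}(\mu,\nu)\le C\kappa^{\frac12+\frac1m}\Phi(K,\delta)\le C\kappa\,\Phi(K,\delta).$$
If $\kappa\delta>1$, the last bound holds because $\delta\le\Phi(K,\delta)$.

Insert this into (5) and average over $U$. Bound the minimum by $p^U_{<k}$ in the terms involving $\mu$, and by $q^U_{<k}$ in those involving $\nu$. By (4), applied to both densities, the total is at most $5(d-1)\,C\Phi(K,\delta)$. ∎

### B.2 The sampler

*Proof of Theorem 2.* Fix $(U,k,y)$. Let $\mu$ be the true planar conditional density and $\nu$ the minimizer of (2), so that $\Psi(\nu)\le\Psi(\mu)$.

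*1. The true density has small cost.* Fix $j$, and write $\rho=\mu_{j\pi/N}$ and $\chi=\rho'-\hat s^{\,j}\rho$.

On a flat window $W=W_i$ we have $(\rho/u)'=\chi/u$ and $\sup_Wu\le e\inf_Wu$. The quantity $\mu_{j,i+1}-c_{ji}\mu_{ji}$ equals $\int_{B_{i+1}}u$ times the difference between the $u$-weighted means of $\rho/u$ on the two bins. Hence
$$|\mu_{j,i+1}-c_{ji}\mu_{ji}|\le e\ell\int_W|\chi| .$$

On a steep window, $\inf_W\rho\le\int_W|\hat s^{\,j}|\rho\le\int_W(|\rho'|+|\chi|)$. The mass $M=\int_W\rho$ is at most $2\ell(\inf_W\rho+\int_W|\rho'|)$, so
$$M\le4\ell\int_W|\rho'|+2\ell\int_W|\chi|\le\frac M2+8\ell^2\int_W\frac{\rho'^2}\rho+2\ell\int_W|\chi| .$$
Each point lies in at most two windows, and $\ell=\pi/N$. Summing over $i$ and $j$ gives
$$\Psi(\mu)\le C\Big(\sum_jD_{j\pi/N}(\mu)+\frac{I_2(\mu)}N+N\tau(\mu)\Big).$$
By (4) and the choice of $N$,
$$\mathbf E\,\Psi(\mu)\le C(N\delta+K^2/N)\le CK\sqrt\delta . \tag{7}$$

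*2. Measures of small cost have close histograms.* Let $r=(\mu+\nu)/2$. For fixed $j$, put $r_i=r_{ji}$ and $f_i=(\mu_{ji}-\nu_{ji})/(2r_i)$, with $f_i=0$ if $r_i=0$. We apply Lemma 2 with $Q$ the bin index, and on $B_i$ we take
$$F_j=f_i,\qquad w_j=\max\big(|f_{i+1}-f_i|,\,|f_i-f_{i-1}|\big).$$
The quantities $a_j$ of that lemma satisfy
$$a_j\le2\tau(r)+\sum_{i\in\mathcal I}(r_i+r_{i+1})\min\big(2,N|f_{i+1}-f_i|\big).$$

A steep window contributes at most its mass under $\mu+\nu$. For a flat window, put $\alpha=\mu_{j,i+1}-c_{ji}\mu_{ji}$ and $\beta=\nu_{j,i+1}-c_{ji}\nu_{ji}$. Direct expansion gives
$$2r_{i+1}(f_{i+1}-f_i)=(1-f_i)\alpha-(1+f_i)\beta,$$
$$2c_{ji}r_i(f_{i+1}-f_i)=(1-f_{i+1})\alpha-(1+f_{i+1})\beta .$$
So a flat window contributes at most $(1+e)N(|\alpha|+|\beta|)$. Therefore $\sum_ja_j+N\tau(r)\le C(\Psi(\mu)+\Psi(\nu))$, and Lemma 2 gives, for every $j$,
$$\sum_{i\in\mathbb Z}|\mu_{ji}-\nu_{ji}|=2\,\mathbb E|M_j|\le C\sqrt{\Psi(\mu)} . \tag{8}$$

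*3. Smoothing.* Both $\tau(\mu)$ and $\tau(\nu)$ are at most $\min(1,\Psi(\mu))\le\sqrt{\Psi(\mu)}$. Given $\xi\in\mathbb R^2$, choose $j$ and $t=\pm|\xi|$ with $|\xi-tv_j|\le|\xi|\ell/2$. For $|z|\le1$, the phase $\langle\xi,z\rangle$ is within $|\xi|\ell$ of $t$ times the midpoint of the bin containing $\langle v_j,z\rangle$. With (8) this gives
$$|\mathcal F(\mu-\nu)(\xi)|\le C\sqrt{\Psi(\mu)}+2|\xi|\ell .$$
Since $\sigma\le1$, Plancherel's formula and (3) yield
$$\begin{aligned}\mathrm{TV}(\mu,\nu*G_\sigma)=\int(\mu-\nu*G_\sigma)_+&\le\tau(\mu)+\|\mu-\mu*G_\sigma\|_1+\sqrt\pi\,\|(\mu-\nu)*G_\sigma\|_2\\&\le C\Big(\sigma\sqrt{I_2(\mu)}+\frac{\sqrt{\Psi(\mu)}}\sigma+\frac1{N\sigma^2}\Big).\end{aligned}$$
By (4), (7) and Jensen's inequality, the $\mathbf E$-average of this bound is at most
$$C\Big(\sigma K+\frac{K^{1/2}\delta^{1/4}}\sigma+\frac{\delta^{1/2}}{K\sigma^2}\Big)\le CK^{3/4}\delta^{1/8}.$$
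Apply (5) to the law of the output given $U$, bounding the minimum by $p^U_{<k}$. Averaging over $U$ and using convexity of total variation completes the proof. ∎

### B.3 Consistency

*Proof of Theorem 3.* The bound on $J_k$ follows the usual ridge argument (Sriperumbudur et al., 2017; Arbel and Gretton, 2018). We include it because $p$ may vanish. Fix $k$ and omit it from the notation.

Let $\varphi$ and $\omega$ be the random elements of $\mathcal H$ that represent $T\mapsto\partial_tT$ and $T\mapsto\partial_t^2T+(\log q_0)'\partial_tT$ at the point $(U,Y_{<k},Y_k)$. Then $\|\varphi\|$ is bounded and $\mathbb E\|\omega\|^2<\infty$. Put $\Sigma=\mathbb E\,\varphi\otimes\varphi$ and $\xi=\mathbb E\omega$, with empirical versions $\hat\Sigma$ and $\hat\xi$.

Almost every conditional density lies in $W^{1,1}(\mathbb R)$, and $T$ has bounded derivatives. Integration by parts is therefore valid and gives
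$$J(T)=J(0)+\tfrac12\langle T,\Sigma T\rangle+\langle T,\xi\rangle,\qquad J(0)<\infty .$$
The population and empirical ridge solutions are $T_\lambda=-(\Sigma+\lambda)^{-1}\xi$ and $\hat T=-(\hat\Sigma+\lambda)^{-1}\hat\xi$. Hence
$$\hat T-T_\lambda=-(\hat\Sigma+\lambda)^{-1}Z,\qquad Z=(\hat\xi-\xi)+(\hat\Sigma-\Sigma)T_\lambda .$$
Since $J(T_\lambda)\le J(0)$, the triangle inequality gives $\mathbb E\langle T_\lambda,\varphi\rangle^2\le8J(0)$. Thus $\mathbb E\|Z\|^2=O(1/n)$ uniformly in $\lambda$. Also $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$. Using $\Sigma+\lambda\preceq(1+\|\hat\Sigma-\Sigma\|/\lambda)(\hat\Sigma+\lambda)$, we obtain
$$J(\hat T)\le\mathcal A(\lambda)+\tfrac12\big\|(\Sigma+\lambda)^{1/2}(\hat T-T_\lambda)\big\|^2\le\mathcal A(\lambda)+\Big(1+\frac{\|\hat\Sigma-\Sigma\|}\lambda\Big)\frac{\|Z\|^2}{2\lambda}.$$
For $\lambda=n^{-1/2}$, the last term is $O_p(n^{-1/2})$.

Let $\Pi$ be the law of $(U,Y_{<k},Y_k)$, and suppose that $h\in L^2(\Pi)$ is orthogonal to every $\partial_tT$. Taking $T$ to be a kernel section shows that the Gaussian convolution of the signed measure $h\Pi$ is constant in $t$. It is integrable, so it vanishes, and hence $h=0$. The functions $\partial_tT$ are therefore dense in $L^2(\Pi)$, which proves $\mathcal A(\lambda)\to0$.

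Finally, the sixth moment gives $L^6\tau_L(p)\to0$, so $K^6\delta\to0$ as $L\to\infty$. For large fixed $L$ we have $K\ge1$ and $\delta\le1$, and the bound of Theorem 2 is below $\zeta$. By (1), $\varepsilon(p,\hat s)\le L^{-8}$ with probability tending to one, and (B) holds on that event. ∎

## C Auxiliary results

**Lemma 1 (Approximate agreement).** *Let $|f|\le1$ and $M_i=\mathbb E[f\mid\mathcal G_i]$ for $i=1,2$. Let $Z_1$ be $\mathcal G_2$-measurable and $Z_2$ be $\mathcal G_1$-measurable. Then $\Delta=M_1-M_2$ satisfies, for every $N>0$,*
$$\mathbb E\min(N\Delta^2,|\Delta|)\le2\sum_{i=1}^2\mathbb E\min\big(2,N|M_i-Z_i|\big).$$

*Proof.* Let $h(x)=\max(-1,\min(1,Nx))$, so that the left side is $\mathbb E[\Delta h(\Delta)]$. The variable $h(M_1-Z_2)$ is $\mathcal G_1$-measurable, hence orthogonal to $M_1-f$. Likewise $h(Z_1-M_2)$ is orthogonal to $f-M_2$. Therefore
$$\mathbb E[\Delta h(\Delta)]=\mathbb E\big[(M_1-f)\big(h(\Delta)-h(M_1-Z_2)\big)\big]+\mathbb E\big[(f-M_2)\big(h(\Delta)-h(Z_1-M_2)\big)\big].$$
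Now use $|M_i-f|\le2$ and $|h(x)-h(x')|\le\min(2,N|x-x'|)$. ∎

**Lemma 2 (Half turn).** *Let $\mu,\nu$ be probability measures on $\mathbb R^2$, let $X\sim r=(\mu+\nu)/2$, and let $f=d(\mu-\nu)/d(\mu+\nu)$. Fix $\theta$ and $N\ge2$. Put $\ell=\pi/N$ and $S_j=\langle v_{\theta+j\pi/N},X\rangle$ for $0\le j<N$.*

*Let $Q:\mathbb R\to\mathbb R$ be Borel, and let $F_j:\mathbb R\to[-1,1]$ be Borel functions of $Q$ such that*
$$M_j:=F_j(S_j)=\mathbb E[f(X)\mid Q(S_j)].$$
*Let $w_j:\mathbb R\to[0,2]$ be Borel, with $|F_j(t)-F_j(s)|\le w_j(s)$ whenever $|t-s|\le\ell$. Put $a_j=\mathbb E\min(2,Nw_j(S_j))$. Then, for every $i$,*
$$\mathbb EM_i^2\le51\sum_ja_j+100N\tau(r).$$

*Proof.* On $\{|X|\le1\}$ we have $|S_{j+1}-S_j|\le\ell$. Apply Lemma 1 to $M_j$ and $M_{j+1}$, with $Z_1=F_j(S_{j+1})$ and $Z_2=F_{j+1}(S_j)$. For $\Delta_j=M_{j+1}-M_j$ this gives
$$\mathbb E\min(N\Delta_j^2,|\Delta_j|)\le2(a_j+a_{j+1})+8\tau(r).$$
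So $A=\sum_{j=0}^{N-2}\min(N\Delta_j^2,|\Delta_j|)$ satisfies $\mathbb EA\le4\sum_ja_j+8N\tau(r)$.

By Cauchy–Schwarz, the terms with $|\Delta_j|\le1/N$ contribute at most $\sqrt A$ to $\sum_j|\Delta_j|$. The others contribute at most $A$. Hence, for all $i$ and $j$,
$$|M_i-M_j|\le\min(2,\sqrt A+A)\le2\sqrt A .$$

Let primes refer to an independent copy $X'$. Suppose that $|X|,|X'|\le1$. One of the $N$ directions lies within angle $\pi/(2N)$ of a line perpendicular to $X-X'$. For its index $j$ we have $|S_j-S_j'|\le\ell$, and so
$$|M_i-M_i'|\le2\sqrt A+w_j(S_j)+2\sqrt{A'} .$$
This index is random, but in every case $w_j(S_j)^2\le2\sum_{j'}\min(2,Nw_{j'}(S_{j'}))$. The event that $|X|>1$ or $|X'|>1$ has probability at most $2\tau(r)$, and $|M_i-M_i'|\le2$ always. Since $\mathbb EM_i=\mathbb Ef(X)=0$,
$$2\,\mathbb EM_i^2=\mathbb E(M_i-M_i')^2\le24\,\mathbb EA+6\sum_ja_j+8\tau(r).$$
Inserting the bound on $\mathbb EA$ gives the claim. ∎

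**Lemma 3 (Little mass lies near a gap).** *Let $\rho\in W^{1,1}(\mathbb R)$ be a density, and let $F:\mathbb R\to[-1,1]$ be locally absolutely continuous on $\{\rho>0\}$. For $\ell,N>0$ there is a Borel function $w:\mathbb R\to[0,2]$ such that $|F(t)-F(s)|\le w(s)$ whenever $|t-s|\le\ell$, and*
$$\int\rho\min(2,Nw)\le4(2\ell)^mI_m(\rho)+4N\ell\int\rho|F'| .$$

*Proof.* Let $B$ be the set of $s$ such that $\rho(s)=0$ or $\min_{|t-s|\le\ell}\rho(t)<\rho(s)/2$. Put $w=2$ on $B$, and $w(s)=\min(2,\int_{s-\ell}^{s+\ell}|F'|)$ elsewhere.

Outside $B$ we have $\rho(s)w(s)\le2\int_{s-\ell}^{s+\ell}\rho|F'|$. Integrating in $s$ gives the second term.

Let $s\in B$ with $\rho(s)>0$. There is an interval $H\subset[s-\ell,s+\ell]$, of length at most $\ell$, with endpoint values $\rho(s)$ and $\rho(s)/2$ and on which $\rho$ stays between these values. By Hölder's inequality,
$$\frac{\rho(s)}2\le\int_H|\rho'|\le\Big(\int_H|\rho'|^m\rho^{1-m}\Big)^{1/m}\big(\ell\rho(s)\big)^{1-1/m}.$$
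Thus $\rho(s)\le2^m\ell^{m-1}\int_{s-\ell}^{s+\ell}|\rho'|^m\rho^{1-m}$. Integrating gives $\int_B\rho\le2(2\ell)^mI_m(\rho)$. ∎

## D Failure cases

Let $\phi$ be the density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. It has $I_m(\phi)<\infty$ for every $m$, and its projections are unimodal.

**Proposition 1 (Finitely many frames are blind).** *For every finite set of frames there are smooth, compactly supported densities $p,q$, with every $I_m$ finite and $\mathrm{TV}(p,q)=1/2$, that have the same joint score and the same conditional scores in each of these frames.*

*Proof.* Choose $a$ with $|\langle u_1,a\rangle|>1$ for each frame. Let $p=\frac14\phi(\cdot-a)+\frac34\phi(\cdot+a)$, and let $q$ have the weights exchanged. The sign of $Y_1$ determines the component, so all factors after the first coincide. The first factors, like the joint densities, differ by a constant multiple on each component. ∎

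**Proposition 2 (The exponent cannot exceed $1/2$).** *Let $d=2$, $m\ge2$, $\beta\ge0$ and $\alpha>1/2$. There is no constant $C$ such that the hypotheses of Theorem 1 imply $\mathrm{TV}(p,q)\le CK^\beta\delta^\alpha$.*

*Proof.* Fix an integer $n\ge4$ with $2\alpha-(\alpha+\beta)/(n-2)>1$. Constants in this proof may depend on $n,m,\alpha,\beta$. Put
$$\phi_j=\phi(\cdot-(5j,0)),\qquad p_0=\frac1{n+1}\sum_{j=0}^n\phi_j,\qquad h=\sum_{j=0}^n(-1)^j\binom nj\phi_j .$$
Let $\psi\not\equiv0$ be real, smooth and $\pi$-periodic, vanishing where $|\cos\theta|\le1/2$. Define a real function $g\ne0$ by
$$\mathcal Fg(\xi)=\psi(\arg\xi)\,\mathcal Fh(\xi)=\psi(\arg\xi)\,(1-e^{-5i\xi_1})^n\mathcal F\phi(\xi).$$
Its derivatives of order $l\le n$ are $O(|\xi|^{n-l})$ near the origin and decay rapidly at infinity. Hence $\int g=0$ and $|g|+|\nabla g|\le C(1+|x|)^{-n}$. By (3), $g_\theta=\psi(\theta)h_\theta$.

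Let $b$ be the density proportional to $(1+|x|^2)^{-n/2}$, and scale $\psi$ so that $|g|+|\nabla g|\le b/2$. For small $\eta>0$ put
$$r=(1-\eta)p_0+\eta b,\qquad p_\pm=r\pm\eta g .$$
These are densities, and $\mathrm{TV}(p_+,p_-)=\eta\|g\|_1$. Convexity gives $I_m(p_\pm)\le C$. Also $\tau_L(p_\pm)\le C\eta L^{2-n}$ for $L>5n+1$.

Take the score model $\hat s_\theta=r_\theta'/r_\theta$. For either sign, the error in direction $\theta$ is
$$\eta\int\big|g_\theta'-g_\theta r_\theta'/r_\theta\big| .$$
It vanishes if $\psi(\theta)=0$. Otherwise the projected bumps occupy $n+1$ disjoint intervals, outside which $g_\theta=0$. On each interval $g_\theta=\gamma a$, where $a=(p_0)_\theta$ and $\gamma$ is a constant with $|\gamma|\le C$. There $b_\theta$ is bounded above and below and $b_\theta'$ is bounded, so
$$\big|g_\theta'-g_\theta r_\theta'/r_\theta\big|=\frac{|\gamma|\,\eta\,|a'b_\theta-ab_\theta'|}{r_\theta}\le C\eta\,\frac{|a'|+a}{a+\eta}.$$
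Since $a$ is unimodal on each interval, integration gives $\varepsilon(p_\pm,\hat s)\le C\eta^2\log(1/\eta)$.

Take $L=\eta^{-1/(n-2)}$. Then (A) and (B) hold with $K=CL$ and $\delta=CL\eta^2\log(1/\eta)$. By the choice of $n$, we have $K^\beta\delta^\alpha=o(\eta)$ as $\eta\to0$, whereas the total variation distance is $\eta\|g\|_1$. ∎

For fixed $m$, the optimal exponent thus lies between $\frac12-\frac1{2m}$ and $\frac12$, up to logarithms. We do not know its exact value, or whether also using the last factor, which (1) omits, would improve it.
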